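# Limits of Sparsity in Fixed-rate Universal Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the rate lost by a fixed-rate universal code for $q$-ary memoryless sources when each encoder output depends on at most $k$ source symbols. For matrices over $\mathrm{GF}(q)$, we determine the loss up to a constant factor for large $k$. It is governed by the determinant of the convolution matrix of the source, and one sequence of matrices serves all sources. For arbitrary, possibly non-linear, functions and $q\ge3$, we prove that a code for all sources of entropy less than $h$ needs rate at least $h+\exp(-Ck^{\gamma})$, where $C$ depends on $q$ and $h$. We may take $\gamma=1+2/(q-2)$ for every $0<h<\log q$, and $\gamma=1+1/(2q-3)$ for almost every $h$ below one bit. We do not decide whether $\gamma=1$ holds.

## I. Introduction

Muramatsu and Miyake [1] construct fixed-rate universal codes from any ensemble with a hash property, extending the result of Csiszár [2] for the ensemble of all matrices. Their framework admits both sparse matrices and non-linear functions. However, the weight of their matrices grows with the block length. We ask how sparse a universal encoder can be, and how much non-linearity can help.

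For one known binary source, the loss of a matrix of row weight $k$ is exponentially small in $k$ and cannot be smaller [3], [4]. Non-linear functions behave differently. Montanari and Mossel [5] showed that non-linear codes on sparse graphs attain the entropy itself for a dense set of memoryless sources. Mazumdar and Pal [6] gave a converse for arbitrary functions, which exceeds the entropy when a binary source is sufficiently biased relative to $k$. We know of no earlier converse for non-linear local encoders that uses universality.

We prove two theorems. Theorem 1 concerns matrices over $\mathrm{GF}(q)$. The loss for a source $\mu$ has order $\lambda(\mu)^{2k}$, where $\lambda(\mu)$ is the geometric mean of the moduli of its non-trivial Fourier coefficients, and neither the encoder nor the decoder has to know $\mu$. In particular, bounded row weight attains the entropy exactly when one of these coefficients vanishes.

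Theorem 3, our main result, concerns arbitrary functions. When $q\geq3$, the phenomenon of [5] does not occur for universal codes at any rate in $(0,\log q)$. Moreover, a loss of at most $\varepsilon$ requires
$$k\ge c\,[\log(1/\varepsilon)]^{1-2/q},$$
whereas $k=O(\log(1/\varepsilon))$ suffices for matrices when $q$ is a prime power. Thus, on a large alphabet, no encoder is much sparser than a matrix.

Both converses start from Gallager's observation [3] that the outputs of a good code must be almost uniform. For a non-linear code, this produces an integer polynomial that is small on a level set of the entropy. We continue that set analytically around the branch points of the logarithm, and show that its sheets force the polynomial to be small on a whole disc. The use of the period $2\pi i$ in such estimates is familiar from work on exponential curves, such as [7]. The improvement for almost every $h$ uses a theorem of Nesterenko [8] and a discriminant estimate of classical type.

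## II. Definitions and Notations

Logarithms are natural, so one bit is $\log2$. The alphabet $\mathcal X$ has $q$ elements, one of which is called $0$, and $u$ is its uniform distribution. We identify a memoryless source with its distribution $\mu$. For $0<h<\log q$, let
$$\mathcal S_h\equiv\{\mu:H(\mu)=h\}.$$
Every point of $\mathcal S_h$ is a limit of distributions of smaller entropy, as we see by moving a little mass to a most likely letter.

The type of a sequence $\boldsymbol x$ is $\nu_{\boldsymbol x}$ and its Hamming weight is $\mathrm{wt}(\boldsymbol x)$. At most $e^{nV(\delta)}$ sequences lie at Hamming distance $\delta n$ from a given sequence, where
$$V(\delta)\equiv\delta\log(eq/\delta).$$

When $\mathcal X=\mathrm{GF}(q)$, we fix a non-trivial additive character $\chi$ and define
$$\hat\mu(a)\equiv\sum_x\mu(x)\chi(ax),\qquad \Delta(\mu)\equiv\prod_{a\ne0}|\hat\mu(a)|,\qquad \lambda(\mu)\equiv\Delta(\mu)^{1/(q-1)}.$$
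Then $\Delta(\mu)$ is the modulus of the determinant of $(\mu(x-y))_{x,y}$. Parseval's identity gives
$$\Delta(\mu)^2\le\min_{a\ne0}|\hat\mu(a)|^2\le\frac{q\sum_x\mu(x)^2-1}{q-1}\le\max_x\mu(x).\tag{1}$$

The letters $c$ and $C$ denote positive constants that depend only on $q$ and $h$ and may change from line to line.

## III. $k$-local Functions

In this section, we define the codes under study and introduce the ensemble used for the direct part.

**Definition 1.** A function $A:\mathcal X^n\to\mathcal X^l$ is *$k$-local* if each coordinate of $A\boldsymbol x$ depends on a fixed set of at most $k$ coordinates of $\boldsymbol x$. A sequence of such functions has *rate* $R$ if $l=\lceil nR/\log q\rceil$. It is *reliable for* $\mu$ if some decoders, which may depend on $\mu$, recover $X^n\sim\mu^n$ from $AX^n$ with error probability tending to zero.

The *universal redundancy* $\rho_k(h)$ is the infimum of $R-h$ over sequences of $k$-local functions of rate $R$ that are reliable for every $\mu$ with $H(\mu)<h$. We write $\rho_k^{\rm lin}(h)$ when only matrices over $\mathrm{GF}(q)$ are allowed. ∎

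A matrix is $k$-local exactly when its row weights are at most $k$. A code of rate $R$ that is universal in the sense of [1] has $h=R$.

**Example 1.** Fix an $l\times n$ matrix $L$ over $\mathrm{GF}(q)$ and an integer $d$. We obtain $A$ from $L$ by changing each row as follows, with all choices independent and uniform.

1. For every $a\ne0$, repeat $d$ times: choose a position and add $a$ there.
2. Choose one more position and add a random element of $\mathrm{GF}(q)$ there. ∎

**Lemma 1.** If $\boldsymbol c$ has type $\omega$, then each row of the matrix in Example 1 annihilates $\boldsymbol c$ with probability at most
$$\frac1q\left[1+(q-1)\,\omega(0)\,\Delta(\omega)^d\right].$$

*Proof.* For row $j$, Fourier inversion gives the probability
$$\frac1q\Big[1+\omega(0)\sum_{t\ne0}\chi\big(t(L\boldsymbol c)_j\big)\prod_{a\ne0}\hat\omega(ta)^d\Big].$$
Each product has modulus $\Delta(\omega)^d$. ∎

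The next lemma is Gallager's argument, and does not require linearity.

**Lemma 2.** Assume that a sequence of rate $R$ is reliable for $\mu$. Let $p_j$ be the distribution of $(AX^n)_j$. Then
$$\limsup_{n\to\infty}\frac1n\sum_{j=1}^l\|p_j-u\|_1^2\le2[R-H(\mu)].$$

*Proof.* We have
$$nH(\mu)-o(n)\le H(AX^n)\le\sum_jH(p_j)\le l\log q-\frac12\sum_j\|p_j-u\|_1^2,$$
by Fano's inequality, subadditivity, and Pinsker's inequality, in this order. ∎

## IV. Universal Coding with Sparse Matrices

Let $\mathcal X=\mathrm{GF}(q)$. For constants $k_0$ and $\theta$ specified below, put
$$\pi(\nu)\equiv\min\{\lambda(\nu),\theta\}^{2(k-k_0)}.$$
The encoder is $\boldsymbol x\mapsto A\boldsymbol x$. The decoder is the minimum-entropy decoder with a small penalty:
$$g_A(\boldsymbol c)\equiv\arg\min_{\boldsymbol x':A\boldsymbol x'=\boldsymbol c}\left[H(\nu_{\boldsymbol x'})+3q\,\pi(\nu_{\boldsymbol x'})\right].$$
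A tie is counted as an error.

**Theorem 1.** Let $q$ be a prime power.

(i) If a sequence of matrices of rate $R>0$ and row weight at most $k$ is reliable for $\mu$, then
$$R-H(\mu)\ge\frac{R}{2\log q}\,\lambda(\mu)^{2k}.$$

(ii) For each $R_0\in(0,\log q)$, there are an integer $k_0$ and $\theta\in(0,1)$ with the following property. For every $k>k_0$ and $R\in[R_0,\log q)$, there is one sequence of matrices of rate $R$ and row weight at most $k$ such that the error probability of $g_A$ tends to zero for every $\mu$ satisfying
$$R-H(\mu)>6q\,\pi(\mu).\tag{2}$$
∎

**Corollary 2.** Let $q$ be a prime power, $0<h<\log q$, and $\lambda_h\equiv\max_{\mathcal S_h}\lambda$. Then $0<\lambda_h<1$ and, for all sufficiently large $k$,
$$c\lambda_h^{2k}\le\rho_k^{\rm lin}(h)\le C\lambda_h^{2k}.$$
∎

**Remark 1.** Let $0<H(\mu)<\log q$. By Theorem 1, one bound on the row weight suffices for all rates above $H(\mu)$ if and only if $\Delta(\mu)=0$. An example is $\mu=(0.4,0.1,0.3,0.2)$ on $\mathrm{GF}(4)$. Bounded degrees are known to suffice for binary channel codes with hidden variables [9], [10]. Here there are no hidden variables.

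**Remark 2.** Suppose that the $k$ non-zero entries of a row are drawn independently and uniformly, as the entries are in [1]. The expectation of the product in (3) below is then the $k$-th power of the *arithmetic* mean of $|\hat\mu(a)|^2$, which is positive for every non-uniform source. This is why Example 1 uses all non-zero values equally often. Choosing entries to increase the entropy of a syndrome symbol is an idea of Davey and MacKay [11].

## V. Universal Coding with Arbitrary Local Functions

In this section, $\mathcal X$ needs no algebraic structure.

**Theorem 3.** Let $q\ge3$ and $0<h<\log q$. There is $C=C(q,h)$ such that
$$\rho_k(h)\ge\exp(-Ck^{\gamma})\qquad\text{for all }k\ge1,$$
where $\gamma$ is given by the following table and "almost every" refers to Lebesgue measure.

| Range | Every $h$ | Almost every $h$ |
|---|---|---|
| $0<h<\log2$ | $1+\dfrac1{q-2}$ | $1+\dfrac1{2q-3}$ |
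| $\log2\le h<\log q$ | $1+\dfrac2{q-2}$ | $1+\dfrac3{2q-3}$ |

∎

**Remark 3.** The decoder in Theorem 3 may know the source, so the bound uses only the universality of the encoder. In particular, for $q\ge3$, no code of bounded locality and rate $R\in(0,\log q)$ is reliable for all sources with $H(\mu)<R$.

**Remark 4.** For bytes ($q=256$), redundancy $\varepsilon$ requires $k=\Omega([\log(1/\varepsilon)]^{127/128})$ at every $h\in(0,\log q)$. Corollary 2 attains it with $k=O(\log(1/\varepsilon))$.

## VI. Proof of Theorems

### A. Proof of Theorem 1

First, we prove (i). Let row $j$ have non-zero entries $a_1,\dots,a_w$, where $w\le k$. Then
$$\|p_j-u\|_1^2\ge\max_{t\ne0}\prod_{i=1}^w|\hat\mu(ta_i)|^2\ge\lambda(\mu)^{2w}\ge\lambda(\mu)^{2k}.\tag{3}$$
The first inequality holds because $|\hat p_j(t)|\le\|p_j-u\|_1$, and the second replaces the maximum over $t$ by the geometric mean. Lemma 2 now gives (i).

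Next, we prove (ii). Let $r\equiv R_0/\log q$, so that $rn\le l\le n$. Take $L$, $K_0$, and $\delta_0$ from Lemma 6. Fix $\delta_1\in(0,1/4]$ with $V(\delta_1)\le r/16$, and put
$$\vartheta\equiv\sqrt{1-\delta_1},\qquad\theta\equiv\vartheta^{1/(2q-2)},\qquad d\equiv\left\lfloor\frac{k-K_0-1}{q-1}\right\rfloor.$$
Choose $k_0\ge K_0+q$ so large that $k>k_0$ implies $d\ge2$ and
$$2q^3(d+1)^2\vartheta^{d-2}\le1,\quad \log(eqd^3)\le\frac{rd}{16},\quad d^{-3}\le\min\{\delta_0,\delta_1\},\quad \frac{eq(qd)^{q+2}}{d^{3(q+1)}}\le\frac12.\tag{4}$$
Draw $A$ as in Example 1. Its row weights are at most $k$, and $(q-1)d\ge k-k_0$.

Fix $\boldsymbol x$ whose type $\nu$ satisfies
$$H(\nu)+6q\,\pi(\nu)\le R-n^{-1/2}.\tag{5}$$
An error requires $A\boldsymbol x'=A\boldsymbol x$ for some $\boldsymbol x'\ne\boldsymbol x$ whose type $\nu'$ satisfies
$$H(\nu')+3q\,\pi(\nu')\le H(\nu)+3q\,\pi(\nu).\tag{6}$$
Let $\omega$ be the type of $\boldsymbol x-\boldsymbol x'$ and $\delta\equiv1-\omega(0)$. We bound the expected number of such $\boldsymbol x'$ in four cases.

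*Case 1: $\max_a\omega(a)\le1-\delta_1$.* Fix the joint type of $(\boldsymbol x,\boldsymbol x')$, and let $I$ be its mutual information. Pinsker's inequality gives $|\hat\omega(a)-\hat\nu(a)\overline{\hat\nu'(a)}|\le\sqrt{2I}$. Together with (1), this gives $\Delta(\omega)\le\vartheta$ and
$$\Delta(\omega)\le\min\{\Delta(\nu)\Delta(\nu'),\vartheta\}+q\sqrt{2I}.$$
Hence
$$(q-1)\Delta(\omega)^d\le3q\min\{\Delta(\nu)\Delta(\nu'),\vartheta\}^d+I\le3q[\pi(\nu)+\pi(\nu')]+I.$$
The first inequality uses Lemma 5 and (4). The second uses $\Delta(\nu)\Delta(\nu')\le\max\{\Delta(\nu)^2,\Delta(\nu')^2\}$. By Lemmas 1 and 4, this joint type contributes at most
$$\exp\left(n\left[H(\nu')-I-R+(q-1)\Delta(\omega)^d\right]\right)\le e^{-\sqrt n},$$
where we used (5) and (6).

*Case 2: $\omega(a)>1-\delta_1$ for some $a\ne0$.* There are at most $q(n+1)e^{nV(\delta_1)}$ such sequences. By Lemma 1, each row annihilates $\boldsymbol x-\boldsymbol x'$ with probability at most $1/q+\delta_1\le3/4$. Since $V(\delta_1)<r\log(4/3)$, the contribution is exponentially small.

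*Case 3: $d^{-3}\le\delta<\delta_1$.* By Lemma 1 and (1), the probability for one row is at most
$$1-\tfrac12\left(1-e^{-d\delta/2}\right)\le\exp\left(-\tfrac18\min\{d\delta,1\}\right).$$
The choice of $\delta_1$ and (4) give $V(\delta)\le(r/16)\min\{d\delta,1\}$. The contribution is again exponentially small.

*Case 4: $0<\delta<d^{-3}$.* Put $w\equiv\delta n$. At least $(q+2)w$ coordinates of $L(\boldsymbol x-\boldsymbol x')$ are non-zero. In each corresponding row, one of the at most $qd$ random positions must fall in the support of $\boldsymbol x-\boldsymbol x'$. With $b\equiv eq(qd)^{q+2}$, the contribution is at most
$$\sum_{1\le w<n/d^3}\left[b\left(\frac wn\right)^{q+1}\right]^w\le\sum_{w\ge1}b\left(\frac wn\right)^{q+1}2^{1-w}=O(n^{-q-1}),$$
where the inequality uses (4).

Thus the error probability, averaged over $A$, is $O(n^{-q-1})$ uniformly over $\boldsymbol x$ satisfying (5). There are at most $(n+1)^q$ types. Hence one matrix decodes all but a fraction $O(1/n)$ of every type class satisfying (5). If $\mu$ satisfies (2), then the type of $X^n$ satisfies (5) with probability tending to one, because $H$ and $\pi$ are continuous. ∎

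### B. Proof of Corollary 2

A proper mixture of $u$ and a point mass belongs to $\mathcal S_h$ and has $\lambda>0$. Also, $\lambda_h<1$ by (1). The lower bound follows from Theorem 1(i), applied to sources of entropy less than $h$ that converge to a maximizer.

For the upper bound, let $H(\mu)<h$ and $b\equiv[h-H(\mu)]/[\log q-h]$. By concavity, $(1-s)\mu+su\in\mathcal S_h$ for some $s\le b$. Mixing multiplies $\lambda$ by $1-s$, so $\lambda(\mu)\le\lambda_h+b$.

Take $R_0=h$ in Theorem 1(ii). Lemma 5 shows that, for all large $k$ and uniformly in $\mu$,
$$6q\,\pi(\mu)\le6eq\,\lambda_h^{2(k-k_0)}+h-H(\mu).$$
Therefore (2) holds with $R=h+18q\,\lambda_h^{2(k-k_0)}$, which is less than $\log q$ for large $k$. ∎

### C. Proof of Theorem 3

First, we associate a polynomial with a code. For $f:\mathcal X^k\to\mathcal X$, define a form of degree $k$ in $q$ variables by
$$P_f(\boldsymbol z)\equiv\sum_{\boldsymbol x\in\mathcal X^k}\big[q\,\mathbf 1\{f(\boldsymbol x)=0\}-1\big]\prod_{i=1}^kz_{x_i}.$$
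It has integer coefficients and takes the value $-1$ or $q-1$ at each point mass. It also satisfies
$$|P_f(\boldsymbol z)|\le q\|\boldsymbol z\|_1^k\qquad(\boldsymbol z\in\mathbb C^q).\tag{7}$$

Consider a $k$-local sequence of rate $R$ that is reliable whenever $H(\mu)<h$. Write output $j$ as a function $f_j$ of $k$ distinct inputs. Since $P_{f_j}(\mu)=qp_j(0)-1$, Lemma 2 gives
$$\limsup_{n\to\infty}\frac1n\sum_jP_{f_j}(\mu)^2\le2q^2[R-H(\mu)].\tag{8}$$
There are only finitely many forms $P_f$, so (8) extends by continuity to $\mu\in\mathcal S_h$. In particular, $R\ge h$.

The restrictions to $\mathcal S_h$ of real forms of degree $k$ span a space of dimension $J\le(k+1)^q$. Choose $\mu_1,\dots,\mu_J\in\mathcal S_h$ to maximize the modulus of the evaluation determinant of a basis. Cramer's rule gives $\max_{\mathcal S_h}|P|\le\sum_i|P(\mu_i)|$ for every such form. Summing (8) over these points, we obtain
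$$R-h\ge c\,(k+1)^{-2q}\min_f\max_{\mathcal S_h}|P_f|^2.\tag{9}$$

Next, we introduce coordinates on $\mathcal S_h$. Let $m\equiv q-2$. For $\boldsymbol s\in\mathbb C^m$, put $\sigma\equiv\sum_js_j$ and
$$\mu(y,\boldsymbol s)\equiv\left(\frac{(1-\sigma)(1+y)}2,\frac{(1-\sigma)(1-y)}2,s_1,\dots,s_m\right).$$
Fix $P=P_f$. The identity
$$Q(y^2,\boldsymbol s)\equiv P(\mu(y,\boldsymbol s))\,P(\mu(-y,\boldsymbol s))$$
defines a polynomial $Q(v,\boldsymbol s)$ of degree at most $k$ in $v$. Define
$$\psi(v)\equiv\log2+\frac12\int_0^1\frac{\log(1-vx^2)}{x^2}\,dx\qquad(v\in\mathbb C\setminus[1,\infty)).$$
Comparison of power series shows that $\psi(y^2)$ is the binary entropy of $(1+y)/2$ for $-1<y<1$. On $(-\infty,1)$ we have $\psi'<0$, and $\psi$ maps this interval onto $(0,\infty)$. Thus $\psi^{-1}$ is holomorphic near $(0,\infty)$. Put $v_0\equiv\psi^{-1}(h)$. Let $\iota\equiv0$ if $h<\log2$, and $\iota\equiv1$ otherwise.

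The following lemma is the main step. It transfers smallness on $\mathcal S_h$ to a disc in the line $\boldsymbol s=\boldsymbol 0$.

**Lemma 3.** There is $N_0=N_0(q,h)$ such that, if $N\ge N_0$ is an integer and $\max_{\mathcal S_h}|P|\le\exp(-N^{m+1+\iota})$, then
$$|Q(v,\boldsymbol 0)|\le\exp\left(Ck-cN^{m+1}\right)\qquad(v\in\mathbb C,\ |v-v_0|\le e^{-10N}).$$

*Proof.* Put $T\equiv N^{m+1+\iota}$. All points $(v,\boldsymbol s)$ used below lie in a bounded set depending only on $q$ and $h$. By (7), we have $|Q|\le B\equiv e^{Ck}$ on that set. Define
$$w(\boldsymbol s)\equiv\frac{h+\sum_js_j\log s_j+(1-\sigma)\log(1-\sigma)}{1-\sigma}.$$
Suppose that $\boldsymbol s$ is real and positive, $\sigma<1$, and $0<w(\boldsymbol s)<\log2$. By the chain rule for entropy, both $\mu(\pm y,\boldsymbol s)$ belong to $\mathcal S_h$ when $y^2=\psi^{-1}(w(\boldsymbol s))$. For such $\boldsymbol s$,
$$|Q(\psi^{-1}(w(\boldsymbol s)),\boldsymbol s)|\le e^{-T}.\tag{10}$$

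Let $\mathcal D\equiv\{t\in\mathbb C:\operatorname{Re}t<-1,\ |te^t|<\eta\}$, where $\eta>0$ is small. For $\boldsymbol t\in\mathcal D^m$, let $W(\boldsymbol t)$ be the expression $w(\boldsymbol s)$ with $s_j=e^{t_j}$ and with $\log s_j$ replaced by $t_j$. We keep the principal value of $\log(1-\sigma)$. Then
$$|W(\boldsymbol t)-h|\le C\max_j|t_je^{t_j}|.\tag{11}$$
Fix $\eta$ so that $W$ takes its values in a disc about $h$ on which $\psi^{-1}$ is holomorphic and bi-Lipschitz. If $\iota=0$, we also require the real points of this disc to lie in $(0,\log2)$. The function
$$F(\boldsymbol t)\equiv Q\big(\psi^{-1}(W(\boldsymbol t)),e^{t_1},\dots,e^{t_m}\big)$$
is holomorphic on $\mathcal D^m$ and bounded by $B$.

*Step 1: A real box.* We show that
$$|F(\boldsymbol t)|\le Be^{-cN^{m+1}}\qquad(\boldsymbol t\in[-17N,-3N]^m).\tag{12}$$
For $\iota=0$, this follows directly from (10).

Assume $\iota=1$, and write $\boldsymbol 1=(1,\dots,1)$. As $x\downarrow0$ we have $w(x\boldsymbol 1)\to h\ge\log2$. Since $h<\log q$, we also have $w(\boldsymbol 1/q)<\log2$. By continuity, there is $x_*\in(0,1/q)$ such that $w(x_*\boldsymbol 1)<\log2$ and $w(x\boldsymbol 1)>0$ on $(0,x_*]$.

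Fix $a>1$ with $(a+2)e^{-a}<\min\{\eta,x_*\}$, and put
$$t(z)\equiv-a-z-\log(1+z)\qquad(\operatorname{Re}z>0).$$
We have $\operatorname{Re}t(z)<-a$, $|t(z)|\le a+2|z|$, and $|e^{t(z)}|\le e^{-a}/|1+z|$. Hence $t(z)\in\mathcal D$.

The function in (10) is holomorphic and bounded by $B$ on a fixed connected complex neighborhood of the segment from $e^{t(1)}\boldsymbol 1$ to $x_*\boldsymbol 1$. The bound (10) holds on a real box about $x_*\boldsymbol 1$. By Lemma 7, we have $|F|\le Be^{-cT}$ on a fixed complex neighborhood of $t(1)\boldsymbol 1$.

Substitute $t_j=t\big((1+\zeta_j)/(1-\zeta_j)\big)$. Then $F$ becomes a function on the unit polydisc that is bounded by $B$, and by $Be^{-cT}$ near the origin. The three-circles theorem on each complex line through the origin gives
$$|F|\le B\exp\big(-cT[1-\|\boldsymbol\zeta\|_\infty]\big).$$
For large $N$, every point of $[-17N,-3N]$ equals $t(z)$ for some $z\in[1,17N]$. This corresponds to $0\le\zeta\le1-1/(9N)$. Since $T=N^{m+2}$, we obtain (12).

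*Step 2: Other branches of the logarithm.* For large $N$, the polydisc $\max_j|t_j+10N|<8N$ lies in $\mathcal D^m$. Rescale it by $1/N$ and apply Lemma 7 to (12). With a constant $c$ independent of $N$, we obtain
$$|F(\boldsymbol t)|\le Be^{-cN^{m+1}}\qquad\left(\max_j|t_j+10N|\le7N\right).\tag{13}$$
For $\tau\in[1,2]$ and $\boldsymbol b\in\{0,\dots,N-1\}^m$, put
$$s_j(\tau)\equiv\tau e^{-10N}N^{-j},\qquad t_j^{\boldsymbol b}\equiv\log s_j(\tau)+2\pi ib_j,\qquad v_{\boldsymbol b}\equiv\psi^{-1}(W(\boldsymbol t^{\boldsymbol b})).$$
The points $\boldsymbol t^{\boldsymbol b}$ lie in the polydisc of (13), and they all have the same exponential $\boldsymbol s(\tau)$. Therefore
$$|Q(v_{\boldsymbol b},\boldsymbol s(\tau))|\le Be^{-cN^{m+1}}$$
at $M\equiv N^m$ nodes $v_{\boldsymbol b}$. By (11), these nodes lie within $\varepsilon\equiv N^2e^{-10N}$ of $v_0$ for large $N$. Moreover,
$$W(\boldsymbol t^{\boldsymbol b})-W(\boldsymbol t^{\boldsymbol b'})=\frac{2\pi i\,\tau e^{-10N}}{1-\sigma}\sum_{j=1}^m(b_j-b_j')N^{-j}.$$
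For $\boldsymbol b\ne\boldsymbol b'$, the sum has modulus at least $N^{-m}$, by uniqueness of base-$N$ expansions. Thus distinct nodes are at least $2\varepsilon N^{-m-3}$ apart for large $N$.

*Step 3: Interpolation.* Let $|v-v_0|\le\varepsilon$. Each Lagrange basis polynomial for these nodes has modulus at most $N^{(m+3)M}$ at $v$. The interpolation remainder is
$$\frac1{2\pi i}\oint_{|\xi-v_0|=1}\frac{Q(\xi,\boldsymbol s(\tau))}{\xi-v}\prod_{\boldsymbol b}\frac{v-v_{\boldsymbol b}}{\xi-v_{\boldsymbol b}}\,d\xi,$$
whose modulus is at most $2B(4\varepsilon)^M$. Hence
$$|Q(v,\boldsymbol s(\tau))|\le B\left[MN^{(m+3)M}e^{-cN^{m+1}}+2(4\varepsilon)^M\right].$$
Since $M\log N=o(N^{m+1})$ and $4\varepsilon\le e^{-N}$, the right side is at most $Be^{-cN^{m+1}}$ for large $N$, after decreasing $c$.

Finally, $\tau\mapsto Q(v,\boldsymbol s(\tau))$ is a polynomial bounded by $B$ on $|\tau|<3$, and the last estimate holds on $[1,2]$. Applying Lemma 7 at $\tau=0$ proves the lemma. ∎

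We now finish the proof of the theorem. Assume that the hypothesis of Lemma 3 holds for some $N\ge N_0$.

The number $Q(1,\boldsymbol 0)$ is the product of the values of $P$ at two point masses, so $|Q(1,\boldsymbol 0)|\ge1$. The maximum principle, applied to $Q(v,\boldsymbol 0)/(v-v_0)^k$ outside the disc of Lemma 3, gives
$$1\le|Q(1,\boldsymbol 0)|\le\exp\left(CkN-cN^{m+1}\right).$$
For every $h$, it follows that
$$N\le Ck^{1/m}.\tag{14}$$

The polynomial $4^kQ(v,\boldsymbol 0)$ is non-zero and has integer coefficients. Its degree is at most $k$, and it is bounded by $e^{Ck}$ on the unit circle. Since $\psi$ is a diffeomorphism, Lemma 9 applies at $\xi=v_0$ for almost every $h$. Taking $D=10N$ there gives $cN^{m+1}\le Ck\sqrt N$. For almost every $h$, it follows that
$$N\le Ck^{2/(2m+1)}.\tag{15}$$

Let $N$ be the least integer that is at least $N_0$ and violates (14), or (15), respectively. The hypothesis of Lemma 3 then fails for every $f$. Hence
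$$\min_f\max_{\mathcal S_h}|P_f|\ge\exp(-Ck^\gamma),\qquad\text{with }\gamma=\frac{m+1+\iota}{m}\ \text{ or }\ \gamma=\frac{2(m+1+\iota)}{2m+1},$$
respectively. These are the four entries of the table, and (9) completes the proof. ∎

## VII. Conclusion

For matrices over a finite field, the redundancy at row weight $k$ is governed by a determinant, and one code attains its optimal order for all sources. For arbitrary functions on at least three letters, universality forces a positive redundancy at every entropy level in $(0,\log q)$. The exponent $\gamma$ in our bound tends to the exponent $1$ of matrices as the alphabet grows. The bounds for arbitrary functions do not match, and it remains open whether non-linear universal codes with $q\ge3$ can attain redundancy $e^{-\omega(k)}$.

## Appendix

We collect the auxiliary results used above.

**Lemma 4** ([12]). There are at most $(n+1)^{q^2}$ joint types on $\mathcal X\times\mathcal X$. Given $\boldsymbol x$, at most $e^{n[H(\nu')-I]}$ sequences $\boldsymbol x'$ form with it a prescribed joint type with second marginal $\nu'$ and mutual information $I$. ∎

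**Lemma 5.** If $a,b\ge0$, $d\ge2$, and $0\le y\le\min\{\vartheta,a+b\}$, then
$$y^d\le ea^d+(d+1)^2\vartheta^{d-2}b^2.$$

*Proof.* If $y\le(1+1/d)a$, then $y^d\le ea^d$. Otherwise $b\ge y-a\ge y/(d+1)$, and we use $y^d\le\vartheta^{d-2}y^2$. ∎

**Lemma 6** (cf. [13]). For each prime power $q$ and $r>0$, there are $K_0$ and $\delta_0>0$ with the following property. Whenever $l\ge rn$, some $l\times n$ matrix $L$ over $\mathrm{GF}(q)$ has row weights at most $K_0$ and satisfies $\mathrm{wt}(L\boldsymbol c)\ge(q+2)\mathrm{wt}(\boldsymbol c)$ for all $\boldsymbol c$ with $\mathrm{wt}(\boldsymbol c)\le\delta_0n$.

*Proof.* Put $b\equiv q+6$ and $K_0\equiv\lceil2b/r\rceil$. Give each column $b$ edges and each row $K_0$ sockets. Assign edges to sockets by a uniformly random injection, and let $L$ record the edge multiplicities as elements of $\mathrm{GF}(q)$.

Expose the edges of $w$ given columns one at a time. Each meets a previously used row with conditional probability at most $2bw/l$. The probability that some set of $w\le\delta_0n$ columns has at least $2w$ such repetitions is therefore at most
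$$\sum_{1\le w\le\delta_0n}\left[\frac{en}w\,2^b\left(\frac{2bw}{rn}\right)^2\right]^w.$$
This is less than one for small $\delta_0$. Outside this event, every such set has at least $(b-4)w$ rows that receive exactly one of its edges. ∎

**Lemma 7** (two-constants theorem; see [14, Section 4.5]). Let $\Omega\subset\mathbb C^m$ be bounded, open, and connected. Let $E\subset\Omega\cap\mathbb R^m$ be a product of non-degenerate closed intervals, and let $K\subset\Omega$ be compact. There is $\kappa=\kappa(\Omega,E,K)>0$ such that, for all $B>0$ and $T\ge0$, every holomorphic function with $|f|\le B$ on $\Omega$ and $|f|\le Be^{-T}$ on $E$ satisfies $|f|\le Be^{-\kappa T}$ on $K$. ∎

**Lemma 8** ([8], the case of one variable). For almost every real $\xi$, there is $C_\xi$ such that every non-zero $f\in\mathbb Z[v]$ satisfies
$$\log|f(\xi)|\ge-C_\xi\left(\deg f+\log\|f\|_1\right)^2,$$
where $\|f\|_1$ is the sum of the moduli of the coefficients. ∎

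For a non-zero integer polynomial $f$ with leading coefficient $a$ and roots $\alpha_j$, let
$$\mathrm M(f)\equiv|a|\prod_j\max\{1,|\alpha_j|\},\qquad s(f)\equiv\deg f+\log\mathrm M(f).$$
The Mahler measure $\mathrm M$ satisfies $2^{-\deg f}\|f\|_1\le\mathrm M(f)\le\max_{|v|=1}|f(v)|$.

**Lemma 9.** For almost every real $\xi$, there is $C'_\xi$ such that, for every non-zero $f\in\mathbb Z[v]$ and every $D\ge1$,
$$\max_{|v-\xi|\le e^{-D}}|f(v)|\ge\exp\left(-C'_\xi\,s(f)\sqrt D\right).$$

*Proof.* Let $\xi$ satisfy Lemma 8. By Jensen's formula, the mean of $\log|f|$ on the circle $|v-\xi|=e^{-D}$ is
$$G(f)\equiv\log|a|+\sum_j\log\max\{|\alpha_j-\xi|,e^{-D}\}.$$
It suffices to show $G(f)\ge-C'_\xi s(f)\sqrt D$. Both $G$ and $s$ are additive under multiplication, and the claim holds for constants. We may therefore assume that $f$ is irreducible of degree $d\ge1$. Write $s=s(f)$.

If $s\le\sqrt D$, then Lemma 8 gives
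$$G(f)\ge\log|f(\xi)|\ge-4C_\xi s^2\ge-4C_\xi s\sqrt D.$$

Assume $s>\sqrt D$. Put $d_j\equiv\min\{D,\max\{0,-\log|\alpha_j-\xi|\}\}$, so that $G(f)\ge-\sum_jd_j$. For $i\ne j$, we have
$$|\alpha_i-\alpha_j|\le2\max\{1,|\alpha_i|\}\max\{1,|\alpha_j|\}\,e^{-\min\{d_i,d_j\}}.$$
The discriminant of $f$ is a non-zero integer. Multiplying these inequalities therefore gives
$$\sum_{i\ne j}\min\{d_i,d_j\}\le d^2\log2+2d\log\mathrm M(f)\le s^2.$$
Let $n(x)$ be the number of $j$ with $d_j>x$. The left side equals $\int_0^Dn(x)[n(x)-1]\,dx$. Since $n\le1+\sqrt{n(n-1)}$ for every integer $n\ge0$, the Cauchy–Schwarz inequality gives
$$\sum_jd_j=\int_0^Dn(x)\,dx\le D+s\sqrt D\le2s\sqrt D.$$
∎
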